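# Tight Limits of Deterministic Incentive Mechanisms That Choose the Privacy Budget in Mobile Crowd Sensing Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— In a privacy-aware mobile crowd sensing (MCS) auction, each worker bids a sensing cost and a cost per unit of privacy loss, and all winners share one differential privacy budget. We ask whether an efficient truthful auction can choose this budget from the bids. Let $R$ be the ratio of the largest to the smallest admissible budget, and $K$ the number of tasks. Without incentives, the minimum social cost can be approximated within $\ln K+1$. We prove that, for every fixed set of budgets and unless P = NP, the best ratio of a deterministic truthful polynomial-time mechanism is $(1\pm o(1))R\ln K$. Always using the largest budget attains it. We then study pair instances, where each task has two eligible workers and needs both except at the largest budget. With $N$ workers and $R\ge\sqrt N$, the best deterministic truthful polynomial-time ratio on these instances is $N^{1/2\pm o(1)}$ unless P = NP, whereas a universally truthful randomized auction achieves a constant ratio. The lower bounds hold even if every unit privacy cost is known up to an arbitrarily small constant relative error.**

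***Index Terms*— Incentive mechanism, differential privacy, hardness of approximation, mobile crowd sensing.**

## I. Introduction

An MCS platform that publishes aggregated sensory data must decide whom to recruit and how much noise to add. The decisions are coupled. More noise lowers each winner's privacy cost, but more winners are then needed to reach the required accuracy.

Jin, Su, Xiao, and Nahrstedt [1] argued that recruitment, aggregation, and perturbation should therefore be designed together. In their INCEPTION framework, a winner incurs the cost $s_i+\epsilon p_i$, where $s_i$ and $p_i$ are private and $\epsilon$ is the common privacy budget. However, $\epsilon$ is an input to their auction and does not respond to the bids. A crowd that cares greatly about privacy receives the same protection as one that hardly cares.

On one hand, letting the bids determine $\epsilon$ looks easy. For each fixed budget, a greedy auction is truthful and has an essentially optimal approximation ratio. An algorithm can try every budget and keep the cheapest result. With unlimited computation, the VCG auction makes the best joint choice truthfully.

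On the other hand, a shared budget lets one worker's bid change the costs of all the other winners. We show that this is a real obstacle. Truthfulness essentially forbids a winner's sensing cost from moving the budget, so evidence that sensing is expensive must come from workers who lose. A mechanism that responds correctly to many moderately expensive workers must be able to dismiss many of them at once, and finding such a group is NP-hard.

In summary, this paper makes the following contributions. All ratios concern social cost, and all lower bounds assume P ≠ NP.

- For every fixed set of budgets, no deterministic truthful polynomial-time mechanism has ratio $(1-\delta)R\ln K$, for any fixed $\delta>0$ (Theorem 1). A fixed budget achieves $R(\ln K+1)$, so in the worst case the freedom to choose the budget is asymptotically worthless to such mechanisms.
- On pair instances, where a non-truthful 2-approximation exists, no such mechanism has ratio $\min\{(1-\delta)R,N^{1/2-\delta}\}$ (Theorem 2).
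- For pair instances with arbitrary bids, we design the *objection auction*. Its deterministic version has ratio $43\lceil\sqrt N\rceil$, and its universally truthful version has expected ratio 43 (Theorems 3–5).
- For general instances with publicly bounded costs, a universally truthful auction achieves the factor $\ln K+1$ up to an additive term, provided it may miss the accuracy targets with small probability (Proposition 2).

## II. Related Work

The linear model of privacy cost is due to Ghosh and Roth [2]. Later work lets bids determine individual accuracy or privacy levels for a single estimation task [3], [4]. We follow [1] in combining bundles of tasks, two-part costs, and a shared budget.

For covering problems, Nisan and Ronen [5] and Dughmi and Roughgarden [6] proved limitations of VCG-based and maximal-in-distributional-range mechanisms. These do not extend to all truthful mechanisms, as the multidimensional vertex cover auctions of Minooei and Swamy [7] show. Mu'alem and Nisan [8] observed that taking the better of two monotone algorithms can destroy truthfulness, and gave conditions under which it does not.

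Another line of work separates efficient truthful mechanisms from efficient algorithms, for public projects [9] and combinatorial auctions [10], [11]. Dobzinski [12] obtained an unbounded gap between deterministic and universally truthful mechanisms for a purpose-built variant of multi-unit auctions. Communication lower bounds for dominant-strategy protocols appear in [13], [14]. In these results, the description of a valuation grows with the instance. In contrast, our bids consist of two numbers, and our hard instances use three possible bids per worker. We are not aware of an earlier polynomial gap for social cost with such bids.

Our tools include weak monotonicity [15], the hardness of independent set [16], [17] and set cover [18]–[20], and classical covering algorithms [21]–[23]. Proposition 2 applies the known consensus technique [25], [26].

## III. Preliminaries

### A. System Overview

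There is a set $\mathcal N$ of $N$ workers and a set of $K$ tasks. Task $\tau$ can be sensed by a public set $\mathcal N_\tau\subseteq\mathcal N$ of *eligible* workers. Making these sets public only strengthens our lower bounds.

The platform has a finite set $\mathcal E$ of positive rational budgets, with $R=\epsilon_{\max}/\epsilon_{\min}>1$. It selects an *outcome* $(S,\epsilon)$, hires the workers in $S$, and publishes results that are $\epsilon$-differentially private with respect to a change in one report. As in [1], privacy concerns the sensory data and not the bids.

### B. Task Model

Let $\mathrm{err}(n,\epsilon)$ be the error of a result computed from $n\ge1$ reports. We assume that it is nonincreasing in $n$ and strictly decreasing in $\epsilon$, and that

$$g=\min\{n:\mathrm{err}(n,\epsilon_{\min})\le\mathrm{err}(1,\epsilon_{\max})\}$$

is finite. Necessarily $g\ge2$.

For example, suppose reports are independent, unbiased, and lie in $[0,1]$ with variance $\sigma^2>0$. Averaging them and adding Laplace noise of scale $1/(n\epsilon)$ gives the mean squared error $\sigma^2/n+2/(n\epsilon)^2$. This satisfies the assumptions for every $\mathcal E$, with $g=2$ whenever $\epsilon_{\min}\ge1/\sigma$.

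**Definition 1 (Feasibility).** A task $\tau$ with accuracy target $\Delta_\tau$ has *demand* $r_\tau(\epsilon)=\min\{n\ge1:\mathrm{err}(n,\epsilon)\le\Delta_\tau\}$. An outcome $(S,\epsilon)$ is *feasible* if $|S\cap\mathcal N_\tau|\ge r_\tau(\epsilon)$ for every $\tau$.

An instance lists the budgets, eligible sets, and demands. We assume that no single worker is indispensable at $\epsilon_{\max}$. Our lower bounds use only two accuracy targets.

- A *loose* task has target $\mathrm{err}(1,\epsilon_{\min})$. Its demand is always 1.
- A *tight* task has target $\mathrm{err}(1,\epsilon_{\max})$. Its demand is 1 at $\epsilon_{\max}$, and between 2 and $g$ at every other budget.

**Definition 2 (Pair Instance).** The workers are the vertices of a graph without isolated vertices. Each edge is a task for which its two endpoints are eligible. Its demand is 1 at $\epsilon_{\max}$ and 2 otherwise.

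### C. Auction Model

Worker $i$ has a private type $(s_i,p_i)$ of nonnegative rationals. Her cost is $s_i+\epsilon p_i$ if she is hired and zero otherwise, and her utility is payment minus cost. Once the demands are fixed, budgets matter only through the products $\epsilon p_i$. We therefore rescale so that

$$\epsilon_{\min}=1,\qquad\epsilon_{\max}=R.$$

A mechanism maps an instance and bids to a feasible outcome and payments. Only Proposition 2 relaxes feasibility.

**Definition 3 (Truthfulness).** A deterministic mechanism is *truthful* if bidding her type maximizes each worker's utility, whatever the others bid. It is *individually rational* if this utility is nonnegative. A *universally truthful* mechanism is a distribution over deterministic truthful mechanisms.

### D. Design Objective

The *social cost* of $(S,\epsilon)$ is $\sum_{i\in S}(s_i+\epsilon p_i)$, and $\mathrm{OPT}$ is its minimum over feasible outcomes. A mechanism has *ratio* $\alpha$ if its expected social cost is at most $\alpha\,\mathrm{OPT}$ on every bid profile. This is the objective of the pSRC-SCM problem, through which [1] derives its payment guarantee, with $\epsilon$ now a variable. We write $H_K=\sum_{t\le K}1/t\le\ln K+1$.

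**Proposition 1.** There is a polynomial-time algorithm with ratio $H_K$. There is also a deterministic, truthful, individually rational polynomial-time mechanism with ratio $RH_K$. On pair instances, these ratios improve to $2$ and $2R$.

*Proof:* For a fixed budget the problem is set multicover, for which the greedy algorithm has ratio $H_K$ [21]. Trying every feasible budget proves the first claim.

For the second, always use budget $R$. Each worker then has the single parameter $s_i+Rp_i$. Greedy selection is monotone, so critical payments make it truthful and individually rational, as in [1]. If $(S,\epsilon)$ is feasible, then $(S,R)$ is feasible and costs at most $R$ times as much.

On pair instances, use the monotone 2-approximation for vertex cover recalled in Section IV-B. □

## IV. Design Details

In this section, we first establish the limits of deterministic mechanisms, and then present auctions that meet or bypass them.

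### A. Limits of Deterministic Mechanisms

*1) Hard Instances:* Let $G$ be a graph on a set $V$ of $n>g$ vertices, none of them isolated. Let $\mathcal C$ be a possibly empty set cover instance, with each set listed twice so that none is indispensable. The instance $\mathcal I(G,\mathcal C)$ has two disjoint parts.

- There is a *vertex worker* for each vertex. Every $g$-element subset of $V$ that contains an edge is the eligible set of one tight task.
- There is a *set worker* for each set of $\mathcal C$. Every element is a loose task, for which the sets containing it are eligible.

For $g=2$ and empty $\mathcal C$, this is a pair instance.

Set workers always bid $(0,1)$. Given parameters $0<\eta\le1/2$ and $M>R$, vertex workers use the three bids

$$t_0=(M,1+\eta),\qquad t_+=(0,1+2\eta),\qquad t_-=(0,1).$$

Both $t_+$ and $t_-$ are strictly cheaper than $t_0$ at every budget. Algorithm 1 uses a given mechanism as a subroutine, and calls it at most $n+1$ times.

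> **Algorithm 1: Extraction**
>
> 1. Let every vertex worker bid $t_0$, and run the mechanism.
> 2. While some hired vertex worker bids $t_0$, change the bid of one such worker to $t_-$ and run the mechanism again.
> 3. Return the last set $S$ of hired workers, and $X=V\setminus S$.

*2) Analysis:* We first describe the feasible outcomes.

**Lemma 1.** The following hold in $\mathcal I(G,\mathcal C)$.

(a) Let $X$ be the set of unhired vertex workers in a feasible outcome. If $|X|\ge g$, then the budget is $R$ and $X$ is independent.

(b) Hiring $V$ and a cover of $\mathcal C$ is feasible at budget 1. For any independent set $J$, hiring $V\setminus J$ and a cover is feasible at budget $R$.

*Proof:* For (a), take any $u\in X$, any neighbor $w$ of $u$, and $g-2$ members of $X\setminus\{u,w\}$. These $g$ workers are the eligible set of a tight task, and only $w$ among them can be hired. So the budget is $R$ and $w\notin X$.

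For (b), a tight task has $g$ eligible workers and demand at most $g$. Its eligible set contains an edge, so it is not contained in $J$. □

The next lemma is our only use of truthfulness. It specializes weak monotonicity [15].

**Lemma 2.** In a deterministic truthful mechanism, suppose a worker bidding $(s,p)$ is hired at budget $\epsilon$. Suppose she alone changes to a bid $(s',p')$ that is strictly cheaper at every budget. Then she is still hired, and the new budget $\epsilon'$ satisfies $(p-p')(\epsilon'-\epsilon)\ge0$.

*Proof:* Let $c,c'$ be her two cost functions, $o,o'$ the outcomes, and $P,P'$ her payments. Truthfulness gives $P-c(o)\ge P'-c(o')$ and $P'-c'(o')\ge P-c'(o)$. Adding these,

$$c(o')-c'(o')\ge c(o)-c'(o)>0.$$

So she is hired in $o'$. Cancelling $s-s'$ in the first inequality gives $(p-p')\epsilon'\ge(p-p')\epsilon$. □

Thus, moving a hired worker from $t_0$ to $t_+$ cannot raise the budget, and moving her to $t_-$ cannot lower it. Other workers may enter or leave the winner set arbitrarily during these moves.

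**Lemma 3 (Extraction).** Suppose a deterministic truthful mechanism has ratio $\alpha\ge1$ on $\mathcal I(G,\mathcal C)$, where $\alpha$ is rational. Suppose $G$ has an independent set of size $h\ge4g\alpha$, and $\mathcal C$ has a cover of size at most $k$. With $M=5\alpha R(n+k)/h$, the output of Algorithm 1 satisfies

$$|S|\le(n+k)\left(\frac{(1+\eta)\alpha}{R}+\frac{5\alpha^2|X|}{h}\right).\tag{1}$$

*Proof:* Since $h\le n$, we have $M\ge5R$, so Lemma 2 applies to both kinds of move.

*Step 1: the first run of Algorithm 1 uses budget $R$.* Suppose not, and let $J$ be an independent set of size $h$. Starting from the first bid profile, repeatedly move a hired worker outside $J$ who bids $t_0$ to $t_+$, until there is none. This sequence is used only in the analysis.

By Lemma 2 the budget stays below $R$. By Lemma 1(a), fewer than $g$ vertex workers are unhired at the end. Every member of $J$ still bids $t_0$, so the mechanism's social cost is at least

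$$(h-g)M\ge\tfrac34hM.$$

Every worker outside $J$ who still bids $t_0$ is unhired, so there are fewer than $g$ of them. Hiring $V\setminus J$ and a smallest cover at budget $R$ therefore costs at most $gM+2R(n+k)$. Hence

$$\alpha\,\mathrm{OPT}\le\alpha gM+2\alpha R(n+k)\le\tfrac14hM+\tfrac25hM<\tfrac34hM,$$

which contradicts the ratio.

*Step 2: the last run.* By Step 1 and Lemma 2, every run of Algorithm 1 uses budget $R$. All unit privacy costs are at least 1, so the last run has social cost at least $R|S|$.

In that run, every worker who bids $t_0$ lies in $X$. Hiring $V$ and a smallest cover at budget 1 costs at most $(1+\eta)(n+k)+M|X|$. Therefore

$$R|S|\le\alpha\big((1+\eta)(n+k)+M|X|\big),$$

which is (1). □

We combine Lemma 3 with two known reductions, in their standard gap forms. For each fixed $\gamma\in(0,1/2)$, both take a 3SAT formula $\varphi$ and run in deterministic polynomial time.

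**Fact 1** ([16], [17]). One can construct a graph on $n\ge|\varphi|$ vertices whose independence number is at least $n^{1-\gamma}$ if $\varphi$ is satisfiable, and at most $n^\gamma$ otherwise.

**Fact 2** ([18]–[20]). One can construct a set cover instance with $m\ge|\varphi|$ elements and an integer $k_0\ge1$ with the following property. If $\varphi$ is satisfiable, some cover has at most $k_0$ sets. Otherwise, every cover has more than $(1-\gamma)k_0\ln m$ sets.

In Fact 1 we may exclude isolated vertices, by using a smaller $\gamma$ and adding a vertex adjacent to all others. We assume below that $\varphi$ is sufficiently long, since short formulas can be decided directly.

**Theorem 1.** Fix a budget set and an error function as in Section III, and constants $\delta,\zeta\in(0,1)$. Unless P = NP, no deterministic truthful polynomial-time mechanism has ratio $(1-\delta)R\ln K$ for all sufficiently large $K$. This holds even if all unit privacy costs are restricted to $[1,1+\zeta]$.

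*Proof:* Suppose such a mechanism exists, and fix a positive rational $\eta\le\min\{\delta/8,\zeta/2\}$. We decide whether $\varphi$ is satisfiable.

Obtain $G$ from Fact 1 with $\gamma=1/4$, and put $h=\lceil n^{3/4}\rceil$. Pad $\varphi$ to length $n^{\lceil(g+3)/\eta\rceil}$ and apply Fact 2 with $\gamma=\eta$. Then $m\ge n^{(g+3)/\eta}$, and $m$ is polynomial in $n$. Let $\mathcal C$ consist of $n^2$ disjoint copies of this set cover instance, and put $k=n^2k_0$. The number of tasks of $\mathcal I(G,\mathcal C)$ satisfies

$$m\le K\le n^g+n^2m\le m^{1+\eta}.$$

We can therefore compute an integer $\alpha$ with

$$(1-\delta)R\ln K\le\alpha\le(1-\delta)(1+2\eta)R\ln m.$$

As $\alpha=O(\log n)$, we have $h\ge4g\alpha$. Run Algorithm 1 with $M$ as in Lemma 3, and accept if either of the following holds:

1. $X$ is independent and $|X|>n^{1/4}$.
2. $S$ contains at most $(1-\eta)k\ln m$ set workers.

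This takes polynomial time. The set workers in $S$ cover $\mathcal C$, so neither condition can hold if $\varphi$ is unsatisfiable.

Suppose $\varphi$ is satisfiable and the first condition fails. By Lemma 1(a), $|X|\le\max\{g,n^{1/4}\}=n^{1/4}$. Since $k\ge n^2$, Lemma 3 gives

$$|S|\le\Big(1+\frac1n\Big)\frac{k\alpha}{R}\Big(1+\eta+\frac{5\alpha R}{\sqrt n}\Big)\le(1-\delta)(1+2\eta)^2k\ln m.$$

Finally, $(1-\delta)(1+2\eta)^2\le(1-8\eta)(1+5\eta)\le1-\eta$. So the second condition holds, and we accept. □

With Proposition 1, this determines the optimal deterministic ratio, including its leading constant. We next let $R$ grow with the instance.

**Theorem 2.** Fix $\delta\in(0,1/2)$ and $\zeta>0$. Let $R=R(N)>1$ be rational and computable in time polynomial in $N$. Unless P = NP, no deterministic truthful polynomial-time mechanism has ratio

$$\min\{(1-\delta)R,\;N^{1/2-\delta}\}$$

on pair instances with $\mathcal E=\{1,R\}$ for all sufficiently large $N$. This holds even if all unit privacy costs are restricted to $[1,1+\zeta]$.

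*Proof:* Suppose such a mechanism exists. By decreasing $\delta$ we may assume it is rational. Fix a positive rational $\eta\le\min\{\delta,\zeta\}/2$. Obtain $G$ from Fact 1 with $\gamma=\delta/2$, and form its pair instance, so that $N=n$, $g=2$, and $k=0$. Put

$$\alpha=\min\{(1-\delta)R,\lceil n^{1/2-\delta}\rceil\},\qquad h=\lceil n^{1-\gamma}\rceil.$$

Then $\alpha\ge1$, because the mechanism achieves this ratio, and $h\ge8\alpha$. Run Algorithm 1 with $M$ as in Lemma 3, and accept if $|X|>n^\gamma$.

The set $X$ is independent, so unsatisfiable formulas are rejected. If a satisfiable formula were rejected, then dividing (1) by $n$ would give

$$1-n^{\gamma-1}\le(1+\eta)(1-\delta)+20n^{-\delta}\le1-\frac\delta2+20n^{-\delta}.$$

This is false for large $n$. □

Neither theorem assumes individual rationality, non-bossiness, or any particular payment rule.

### B. The Objection Auction for Pair Instances

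*1) Proposed Mechanism:* Consider a pair instance with vertex set $V$ and arbitrary bids. Write

$$a_i=s_i+p_i,\qquad b_i=s_i+Rp_i,\qquad v_i=b_i-a_i\ge0,$$

and $a(U)=\sum_{i\in U}a_i$, and likewise for $b$ and $v$. Let $S^*$ be a vertex cover of minimum $b$-weight, and $B=b(S^*)$. Every budget below $R$ requires all workers, so

$$\mathrm{OPT}=\min\{a(V),B\}.$$

We use two classical tools. First, for weights $w\ge0$ and $U\subseteq V$, define

$$\Lambda_U(w)=\min\{w\cdot x:\ x\in[0,1]^V,\ x_i+x_j\ge1\text{ for every edge }ij,\ x_i=0\text{ for }i\in U\}.$$

The value is $\infty$ if $U$ contains an edge. Otherwise it is nondecreasing and 1-Lipschitz in each weight, ignores the weights in $U$, and is attained at a point of $\{0,\frac12,1\}^V$ [22]. We write $\Lambda,\Lambda_j,\Lambda_{ij}$ for $U=\emptyset,\{j\},\{i,j\}$. The vector $w[i\leftarrow y]$ is $w$ with coordinate $i$ replaced by $y$.

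Second, the algorithm of Bar-Yehuda and Even [23] scans the edges in a fixed order, and subtracts the smaller residual weight from both endpoints of each. On weights $b$, the vertices that reach zero form a cover of weight at most $2\Lambda(b)$. This rule is monotone (see also [24]). Indeed, let $\kappa_i$ be the total amount subtracted from $i$ when $b_i$ is replaced by $\infty$. The two runs agree while the residual of $i$ stays positive, so $i$ is selected exactly when $b_i\le\kappa_i$.

The auction has parameters $\theta_i\in(0,1]$, chosen independently of the bids. Put $z_i=a_i/\theta_i$ and $A_i=\theta_i\Lambda_i(v)$. Worker $i$ *objects* to the low budget if

$$z_i>\Lambda_i(v),\qquad\text{equivalently}\qquad a_i>A_i.$$

That is, her scaled cost exceeds an estimate of the additional privacy cost of proceeding without her. Define

$$\pi_i=\min\{y\ge0:\ z_j\le\Lambda_j(v[i\leftarrow y])\text{ for all }j\ne i\},$$

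with $\min\emptyset=\infty$. Some worker other than $i$ objects exactly when $v_i<\pi_i$. We call $i$ *pivotal* if $\pi_i<\infty$.

Incentives may force the auction to dismiss a pivotal worker, whose neighbors must then be hired. To prepare for this, let $Q_i$ be the set of neighbors $j$ of $i$ such that

$$\Lambda_j(v[i\leftarrow0])<z_j\qquad\text{and}\qquad z_u\le\Lambda_{iu}(b)\ \text{ for all }u\notin\{i,j\}.\tag{2}$$

None of $A_i,\pi_i,\kappa_i,Q_i$ depends on the bid of $i$.

> **Algorithm 2: Objection Auction**
>
> 1. If nobody objects, use budget 1, hire everybody, and pay each worker $i$ the amount $A_i$.
> 2. Otherwise use budget $R$, and set
> $$P_i=\begin{cases}A_i+\pi_i,&i\text{ pivotal},\\ \max\big(\{\kappa_i\}\cup\{A_i+z_j:j\in Q_i\}\big),&\text{otherwise}.\end{cases}$$
> Hire $i$ and pay her $P_i$ exactly when $b_i\le P_i$. Unhired workers receive nothing.

The auction runs in polynomial time. In particular, $\Lambda_j(v[i\leftarrow y])$ is the minimum of at most three affine functions of $y$, one for each value $x_i\in\{0,\frac12,1\}$. Thus linear programming yields $\pi_i$ exactly.

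*2) Analysis:* Truthfulness and feasibility hold for every choice of $\theta$.

**Theorem 3.** On pair instances, Algorithm 2 is truthful and individually rational.

*Proof:* Fix the bids of all workers except $i$. If $i$ is not pivotal, the budget is $R$ whatever she bids, and she faces the posted price $P_i$.

If $i$ is pivotal, any bid leads to one of three results: being hired at budget 1, being hired at budget $R$, or not being hired. Their utilities are

$$A_i-a_i,\qquad(A_i-a_i)+(\pi_i-v_i),\qquad0.$$

Suppose she bids truthfully. If nobody objects, then $a_i\le A_i$ and $v_i\ge\pi_i$. The first result is then best, and she receives it. Otherwise $a_i>A_i$ or $v_i<\pi_i$. The first result is then worse than one of the other two, and she receives the better of those. □

**Theorem 4.** On pair instances, Algorithm 2 always returns a feasible outcome.

*Proof:* This is clear at budget 1, so suppose the budget is $R$. An edge between two non-pivotal workers is covered because $P_i\ge\kappa_i$. It remains to show that if a pivotal worker $j$ is unhired, then all her neighbors are hired.

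Put $e_u=a_u-A_u=\theta_u(z_u-\Lambda_u(v))$. Since $b_j>A_j+\pi_j$, we have $e_j>\pi_j-v_j$. Either $j$ objects or $v_j<\pi_j$, and in both cases $e_j>0$. By the Lipschitz property, every $u\ne j$ satisfies

$$z_u\le\Lambda_u(v[j\leftarrow\pi_j])\le\Lambda_u(v)+\max\{0,\pi_j-v_j\}<\Lambda_u(v)+e_j.\tag{3}$$

As $\theta_u\le1$, it follows that $e_u<e_j$. An unhired pivotal worker is thus the unique maximizer of $e$, so all other pivotal workers are hired.

Now let $i$ be a non-pivotal neighbor of $j$. The first condition in (2) holds because $e_j>0$. Since $\pi_j<b_j$ and $v\le b$, the first inequality in (3) gives $z_u\le\Lambda_u(b)\le\Lambda_{iu}(b)$ for $u\notin\{i,j\}$. Hence $j\in Q_i$. Adjacency also gives $v_i\le\Lambda_j(v)$, so

$$b_i=A_i+e_i+v_i<A_i+e_j+\Lambda_j(v)\le A_i+z_j\le P_i.$$

Thus $i$ is hired. □

Before bounding the social cost, we introduce some terms and two lemmas. Let $I=V\setminus S^*$, which is independent. For $U\subseteq I$, the indicator vector of $S^*$ shows that

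$$\Lambda_U(w)\le B\quad\text{whenever }w\le b\text{ on }S^*.\tag{4}$$

Call $u$ *strong* if $u\in I$ and $z_u>B$. By (4), every strong worker objects.

A worker hired at budget $R$ is *extra* if she is pivotal or $b_i>\kappa_i$. The other workers hired at budget $R$ cost at most $2\Lambda(b)$ in total.

For each $j$, let $T_j$ be the support of a fixed half-integral optimum for $\Lambda_j(v)$. Then $v(T_j)\le2\Lambda_j(v)$.

**Lemma 4.** A pivotal worker $i$ lies in $T_j$ for every objector $j\ne i$. Moreover, each extra worker $i$ can be assigned a *sponsor* $j\ne i$ so that the following hold.

(a) $i\in T_j$ and $b_i\le\Lambda_i(v)+2z_j$.

(b) If $i$ is pivotal, then $j$ objects. Otherwise $j\in Q_i$ and $b_i\le\Lambda_i(v)+z_j$.

(c) If $i\in I$, then no worker other than $i$ is strong.

*Proof:* If $j$ objects and $i\notin T_j$, then $j$ objects for every value of $v_i$, so $\pi_i=\infty$. This proves the first claim.

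Let $i$ be extra and pivotal. If $v_i\ge\pi_i$, then $i$ would be the only objector, which gives $b_i>A_i+\pi_i$. She is hired, so $v_i<\pi_i$.

By the minimality of $\pi_i$, some $j\ne i$ satisfies $\Lambda_j(v[i\leftarrow y])<z_j$ for all $0\le y<\pi_i$. Take $j$ as the sponsor. She objects, so $i\in T_j$. For each such $y$, a half-integral optimum has $x_i\ge1/2$, since otherwise the value would remain below $z_j$ at $y=\pi_i$. Thus $y/2<z_j$, and so $\pi_i\le2z_j$. With $A_i\le\Lambda_i(v)$, this proves (a) and (b). If $i\in I$, then (4) gives $z_u\le\Lambda_u(v[i\leftarrow\pi_i])\le B$ for all $u\in I\setminus\{i\}$, which is (c).

Let $i$ be extra and non-pivotal. Take a sponsor $j\in Q_i$ with $b_i\le A_i+z_j$. Adjacency gives $i\in T_j$, so (a) and (b) hold. If $i\in I$, then $j\in S^*$, and (2) and (4) give $z_u\le\Lambda_{iu}(b)\le B$ for all $u\in I\setminus\{i\}$. □

Call $j$ *active* if $\Lambda_j(v)\le5z_j$. Every objector is active. An extra worker is *exceptional* if her sponsor is not active.

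**Lemma 5.** The exceptional workers have total $v$-weight at most $4\Lambda(v)$.

*Proof:* Let $i$ be exceptional with sponsor $j$. By Lemma 4(b), $j\in Q_i$. Since $x_j=0$ forces $x_i=1$,

$$v_i=\Lambda_j(v)-\Lambda_j(v[i\leftarrow0])>4z_j.$$

Using (2) and $v_i\le b_i\le\Lambda_i(v)+z_j$, we obtain

$$\Lambda(v[i\leftarrow0])<v_i/4,\qquad v_i\le\tfrac43\Lambda_i(v).\tag{5}$$

Put $\lambda=\Lambda(v)$, and let $T$ be the support of a half-integral optimum, so that $v(T)\le2\lambda$. An exceptional $i\notin T$ has $\Lambda_i(v)=\lambda$. By (5) and the Lipschitz property,

$$\Lambda(v[i\leftarrow0])<\lambda/3,\qquad2\lambda/3<v_i\le4\lambda/3.$$

It therefore suffices to show that at most one exceptional worker lies outside $T$.

Suppose there are two, $i$ and $i'$. They are nonadjacent because $T$ is a vertex cover. Let $x$ and $x'$ be half-integral optima for $v[i\leftarrow0]$ and $v[i'\leftarrow0]$. Both values are below $\lambda/3$, so $x_{i'}=0$ and $x'_i=0$. Hence $\max(x,x')$ equals 1 on all neighbors of $i$ and $i'$, and it remains feasible when coordinates $i$ and $i'$ are set to zero. Its $v$-weight is then less than $2\lambda/3$, which contradicts the definition of $\lambda$. □

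**Theorem 5.** On pair instances, for every budget set and all bids, Algorithm 2 has the following guarantees.

(a) Let $D$ be the least power of two that is at least $N$. If the $\theta_i$ are independent and uniform on $\{1/D,2/D,\dots,1\}$, the auction is universally truthful with ratio 43.

(b) If $\theta_i=1/\lceil\sqrt N\rceil$ for all $i$, the auction is deterministic and truthful with ratio $43\lceil\sqrt N\rceil$.

*Proof:* Put $L=1$ in case (a) and $L=\lceil\sqrt N\rceil$ in case (b). In both cases the $\theta_j$ are independent and $\Pr[\theta_j\le t]\le Lt$ for $t\ge0$. Therefore

$$\Pr[z_j\ge y]\le La_j/y\qquad(y>0).\tag{6}$$

Let $Y_j=\Lambda_j(v)$ if $j$ is active, and $Y_j=0$ otherwise. By (6), $\mathbb E[Y_j]\le5La_j$. By Lemma 4(a), the workers sponsored by an active $j$ have total $v$-weight at most $2Y_j$. We compare the social cost with each of the two candidates for $\mathrm{OPT}$.

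*Comparison with $a(V)$.* At budget 1 the cost is $a(V)$. At budget $R$ somebody objects, so $\Lambda(v)\le\sum_jY_j$. Also $\Lambda(b)\le a(V)+\Lambda(v)$. By Lemma 5, the cost is at most

$$2\Lambda(b)+a(V)+2\sum_jY_j+4\Lambda(v)\le3a(V)+8\sum_jY_j.$$

The expected cost is thus at most $43L\,a(V)$.

*Comparison with $B$.* Hired workers in $S^*$ cost at most $B$. Non-extra workers hired at budget $R$ cost at most $2B$. What remains is the set $I$ at budget 1, or the extra workers in $I$ at budget $R$. If any such worker exists, then at most one worker is strong, by Lemma 4(c) and because strong workers object. We bound their cost in three parts.

*(i) The $a$-weight of non-strong workers.* In case (b), each has $a_u\le B/L$, so the total is at most $NB/L\le LB$.

In case (a), each has $a_u\le B$, and we may assume $B>0$. For $u\in I$, let $q_u$ be the probability that $u$ is strong. Then $\min\{a_u,B\}\le B(q_u+1/D)$. Let $Z$ count the strong workers, and $Z_{-u}$ those other than $u$. By independence, the expected total is at most

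$$B\sum_{u\in I}\Big(q_u+\frac1D\Big)\Pr[Z_{-u}\le1]\le B\,\mathbb E\big[Z\cdot\mathbf 1_{Z\le2}\big]+B\le3B.$$

In both cases, this part is at most $3LB$.

*(ii) The cost of a strong extra worker.* Condition on $(\theta_u)_{u\in I}$, which determines the strong workers. We may assume that there is exactly one, say $i$. If $b_i\le3B$, she contributes at most $3B$.

Otherwise, if she is extra, then Lemma 4(a) and (4) show that her sponsor $j$ satisfies

$$z_j\ge(b_i-B)/2>\max\{B,b_i/3\}.$$

Since $j$ is not strong, $j\in S^*$. By (6), such a $j$ exists with conditional probability at most $3L\,a(S^*)/b_i\le3LB/b_i$. So this part is at most $3LB$ in expectation.

*(iii) The $v$-weight of extra workers in $I$.* Exceptional workers contribute at most $4\Lambda(v)\le4B$. Those with an active sponsor in $S^*$ contribute at most $2\sum_{j\in S^*}Y_j$, whose expectation is at most $10LB$.

Each remaining worker $i$ has a sponsor in $I$, which is not her neighbor. By Lemma 4, $i$ is pivotal, her sponsor objects but is not strong, and $b_i\le3B$. Fix one such sponsor $j$. By the first claim of Lemma 4, all the remaining workers lie in $T_j\cup\{j\}$. Their $v$-weight is therefore at most $2B+3B$.

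Adding all contributions, the expected cost is at most $12B+16LB\le28LB$. Together with the first comparison, it is at most $43L\cdot\mathrm{OPT}$. □

**Remark.** The second private parameter is essential to Theorem 2. Suppose the $p_i$ are public. Use budget 1 if $a(V)\le\Lambda(v)$, and otherwise run the algorithm of [23] at budget $R$. This rule is monotone in each $s_i$, so it is truthful with critical payments. In the first case it is optimal, and in the second it costs at most $2\Lambda(b)\le\min\{2B,4a(V)\}$. For $R\ge\sqrt N$, an arbitrarily small constant uncertainty about privacy costs thus raises the best deterministic ratio from at most 4 to $N^{1/2-o(1)}$.

### C. A Consensus Auction for General Instances

*1) Proposed Mechanism:* Suppose all types satisfy $s_i+Rp_i\le C$ for a public $C>0$, and fix a rational $\beta\in(0,1)$. Discard the budgets at which even hiring everybody is infeasible.

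For each remaining budget $\epsilon$, let $F_\epsilon$ be the value of the linear relaxation of its multicover problem, with variables in $[0,1]$. Draw independent integers $Z_\epsilon\ge0$ with $\Pr[Z_\epsilon\ge t]=(1-\beta)^t$. The *score* of $\epsilon$ is $F_\epsilon-3CZ_\epsilon$. Select the budget $\epsilon^*$ of lowest score, breaking ties in a fixed order.

A worker is *admitted* if, with her bid replaced by $(0,0)$, the lowest score lies more than $C$ below every other score. Run the greedy auction on all workers at budget $\epsilon^*$. Hire its admitted winners, and pay them their critical values capped at $C$.

*2) Analysis:*

**Proposition 2.** Under the cost bound $C$, this auction is universally truthful and individually rational. It runs in expected time polynomial in the input size and $1/\beta$. Its outcome is feasible with probability at least $1-\beta$, and its expected social cost is at most $H_K(\mathrm{OPT}+3CH_{|\mathcal E|}/\beta)$.

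*Proof:* Admission does not depend on a worker's own bid. Relative to $(0,0)$, her bid raises each score by an amount in $[0,C]$. An admitted worker therefore cannot affect $\epsilon^*$, and she faces a truthful fixed-budget auction.

For each $\epsilon$, condition on the other random integers. Then $\epsilon$ is selected exactly when $Z_\epsilon\ge t_\epsilon$, for some integer $t_\epsilon\ge0$. If $Z_\epsilon\ge t_\epsilon+1$, it leads by at least $3C$, so everybody is admitted and the outcome is feasible. By memorylessness, this has probability $1-\beta$ given that $\epsilon$ is selected.

Finally, the greedy cost is at most $H_KF_{\epsilon^*}$ [21], and $F_{\epsilon^*}\le\mathrm{OPT}+3C\max_\epsilon Z_\epsilon$. Each $Z_\epsilon$ is dominated by an exponential variable of mean $1/\beta$, so $\mathbb E[\max_\epsilon Z_\epsilon]\le H_{|\mathcal E|}/\beta$. □

### D. Summary of Design Details

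Table I collects the ratios for polynomial-time methods that always meet the accuracy targets. The lower bounds assume P ≠ NP and hold for every fixed $\delta>0$.

**TABLE I. Approximation Ratios for Social Cost**

| Method | All instances, fixed $\mathcal E$ | Pair instances |
|---|---|---|
| Algorithm without incentives | $H_K$ | $2$ |
| Deterministic truthful, upper bound | $RH_K$ | $\min\{2R,43\lceil\sqrt N\rceil\}$ |
| Deterministic truthful, lower bound | $(1-\delta)R\ln K$ | $\min\{(1-\delta)R,N^{1/2-\delta}\}$ |
| Universally truthful | Optimal ratio open | $43$ |

## V. Conclusion

In this paper, we determined how well deterministic truthful polynomial-time auctions can choose workers and a shared privacy budget together. For a fixed set of budgets, and unless P = NP, their best worst-case ratio is asymptotically the one obtained by fixing the budget in advance. On pair instances with $R\ge\sqrt N$, randomization lowers the ratio from $N^{1/2\pm o(1)}$ to a constant.

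Two questions remain open. We do not know whether an always-feasible truthful randomized auction can achieve ratio $O(\log K)$, independently of $R$, on all instances. Our results also concern social cost, and do not determine the best approximation to the minimum total payment.
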